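# Regression Discontinuity Design under Self-selection on Unobservables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units steer their score toward a known cutoff, a regression discontinuity (RD) comparison mixes the effect of treatment with the effect of who chose to cross. Covariate adjustment repairs this if the determinants of that choice are observed. We show that they need not be observed if the history of the score is. Each unit watches its score evolve with Brownian noise and chooses effort optimally. Its reward and its cost of effort are unknown functions, which differ across units and may be related to the potential outcomes in any way. If the score path affects outcomes only through its endpoint, one path and one outcome per unit identify the average treatment effect over the entire population. No observed instrument and no completeness assumption is needed. The only obstruction comes from units whose effort responds linearly to incentives, as under an exactly quadratic cost, and we give the resulting necessary and sufficient condition. The obstruction disappears when two parties with quadratic costs compete, as in an election. We also construct a weighting estimator from discretely sampled scores. Over compact classes of preferences it is uniformly consistent and minimax up to an absolute constant.

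## 1 Introduction

The RD design compares units on the two sides of a cutoff. The comparison is causal if mean potential outcomes are continuous there (Hahn et al., 2001), which holds when every type of unit has a continuous score density (Lee, 2008).

Peng and Ning (2019) study designs in which self-selection breaks this continuity. They recover a family of weighted average treatment effects by reweighting on covariates, including an average over the entire population. Their condition is that the outcome regressions become continuous once the observed covariates are held fixed. Often, however, what drives the selection is private.

**Example 1 (Scholarship).** A scholarship requires a given course average. Students follow their running average and work harder when it is near the threshold. The registrar records every grade, but not how much a student needs the money or how costly further study is.

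**Example 2 (Sponsored search).** An advertisement is displayed if its score exceeds a reserve. Advertisers monitor the score and spend resources to raise it. The platform logs the score, but not the value of a display to the advertiser.

In both examples the researcher lacks the covariates that the adjustment needs, but has the path by which the score was reached. Using the interim scores as further covariates does not remove the bias (Example 3 below).

In this paper we show that the path nevertheless identifies the causal effect. We use the Brownian effort model of Holmström and Milgrom (1987), with a separate reward function and cost function for every unit. The latent confounder is thus infinite dimensional. Theorem 1 gives a necessary and sufficient condition for identification of the population average effect. For analytic or power costs, the condition restricts only those units whose cost is exactly quadratic or who have nothing at stake.

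The proof has two parts. First, in any suitably bounded population of Markov effort rules, the data determine the joint law of the outcome and the unit's *effort trend*, the expected rate of change of effort as a function of time and score. Second, the effort trend of an optimizing unit determines its whole effort rule, unless the trend is identically zero. The effort rule can then be adjusted for as if it were observed, although it cannot be recovered for any individual.

The closest work on RD is as follows. Like Peng and Ning, Frölich and Huber (2019) adjust for observed covariates, and Angrist and Rokkanen (2015) use such covariates to extrapolate from the cutoff. Under sorting on unobservables, Gerard et al. (2020) and Ishihara and Sawada (2020) obtain bounds, and Hait (2026) bounds the bias caused by feedback in repeated scores. Other approaches to latent confounding use placebo variables (Singh and Stewart, 2025), repeated measurements of a low-dimensional factor (Rokkanen, 2015), or noise to which units do not react (Eckles et al., 2020). We require score histories and a behavioral model, and in return allow sorting in both directions in reaction to the noise.

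Outside RD, Kasahara and Shimotsu (2009) and Hu and Shum (2012) identify dynamic models with latent heterogeneity under rank or injectivity assumptions. Here injectivity is proved. The effort trend is known in probability as the reciprocal characteristic, and Krener (1988) and Clark (1991) showed that it characterizes the bridges of a single diffusion. To our knowledge, its identification in mixtures and its injectivity on optimal rules are new.

Section 2 sets up the model and proves identification. Section 3 defines the estimator and Section 4 gives its properties. Section 5 treats contested elections, and Section 6 discusses limitations. The remaining proofs are in the appendix.

## 2 Sharp RD Design

### 2.1 Problem Setup and Assumptions

We observe i.i.d. copies of $(Y,Z,S)$. Here $Z$ is a possibly empty vector of baseline covariates and $S=(S_s)_{0\le s\le1}$ is the score path. The running variable is $X=S_1$, the cutoff is $0$, and
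$$T=\mathbf 1(X\ge0),\qquad Y=TY(1)+(1-T)Y(0).$$

Let $U$, with values in a standard Borel space, collect everything that is fixed at time $0$. It includes $Z$, $S_0$ and the unit's preferences $(v,G,C)$. The score follows
$$S_s=S_0+\int_0^s a_r\,dr+B_s,\tag{1}$$
where $B$ is a Brownian motion independent of $U$. The unit chooses an adapted effort process $a$, which we do not observe, to maximize
$$\mathbb E\Big[vG(X)-\int_0^1C(a_s)\,ds\;\Big|\;U\Big].\tag{2}$$

The stake $v$ may have either sign, and $G$ is a distribution function. The leading case is $G(x)=\mathbf 1(x\ge0)$, but units may also value the score itself or face other thresholds. The cost $C$ is continuously differentiable and strictly convex, with $C'$ onto $\mathbb R$. Define the *effort response*
$$A(q)=(C')^{-1}(vq),\qquad q\ge0,$$
and call $\theta=(A,G)$ the unit's *type*.

**Assumption 1 (Preferences).**

1. $A$ is infinitely differentiable on $(0,\infty)$. Either $A''\equiv0$, and the type is called *affine*, or the type is *curved*: for some $q_0>0$, $A''$ has no zero in $(0,q_0)$ and $\int_0^{q_0}|A''|^{1/2}<\infty$.
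2. The types lie in a set $\Theta$ that is *bounded*. This means that the $G$ are tight, the $A$ are uniformly bounded on compact subsets of $[0,\infty)$, and the $A''$ are uniformly bounded on compact subsets of $(0,\infty)$.

Part 1 holds for every real-analytic cost with $C''>0$ and for every power cost $k|a|^r$ with $r>1$. Such a type is affine exactly when the cost is quadratic or $v=0$. The number $q_0$ may vary across units, and the bounds in part 2 need not be known.

**Assumption 2 (Outcomes).** The potential outcomes are bounded and independent of $S$ given $(U,X)$. With $m_d(u,x)=\mathbb E[Y(d)\mid U=u,X=x]$, the function $m_1(u,\cdot)$ is right continuous at $0$ and $m_0(u,\cdot)$ is left continuous at $0$.

The continuity requirement is that of Peng and Ning, with the latent $U$ in place of the observed covariates. The independence requirement is an exclusion restriction: given the unit and its final score, the route does not matter. By Brownian scaling, $[0,1]$ may stand for an arbitrarily short period before the deadline. Everything earlier is then part of $U$ and is unrestricted.

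Throughout, $t=1-s$ denotes the time left.

**Lemma 1.** *Under Assumption 1, each type has a unique optimal policy,*
$$a_s=b(s,S_s),\qquad b(s,x)=A\big(p(1-s,x)\big).$$
*The function $p$ is smooth on $(0,\infty)\times\mathbb R$ and solves*
$$\partial_tp=\tfrac12\partial_x^2p+A(p)\,\partial_xp.\tag{3}$$
*It satisfies $0<p\le(2\pi t)^{-1/2}$ and $\int p\,dx=1$, and $p\to0$ as $|x|\to\infty$, locally uniformly in $t$. Given $U$, the final score $X$ has a density and full support.*

We call $b$ the *effort rule*. The quantity $vp$ is the marginal value of the score. Although no unit can choose its final score, the usual RD contrast can fail.

**Example 3.** Let $S_0=0$, $G(x)=\mathbf 1(x\ge0)$ and $C(a)=|a|^{3/2}$. Half of the units have $v=0$ and half have $v=1$. Let $Y(0)=Y(1)=v$, so that treatment has no effect. We show in Appendix A.2 that, as $h\downarrow0$,
$$\mathbb P(-h\le X<0\mid v=1)=o(h),\qquad \mathbb P(0\le X<h\mid v=1)\ge ch$$
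for some $c>0$. The difference in mean outcomes across the cutoff therefore stays bounded away from zero. The same is true conditional on the score history up to any time $s<1$.

### 2.2 Weighted Average Treatment Effect

Put $\Delta(U)=m_1(U,0)-m_0(U,0)$ and $R=(b,Z,S_0)$. For a bounded measurable weight $w$, define
$$\tau^w=\mathbb E[w(R)\Delta(U)].$$
Three choices are of particular interest.

- **The entire population.** The weight $w=1$ gives $\tau=\mathbb E\,\Delta(U)$. This is the first estimand of Peng and Ning with all confounders held fixed. If the $m_d$ do not depend on $x$, it is the average treatment effect $\mathbb E[Y(1)-Y(0)]$.
- **Groups defined by behavior.** An indicator weight, divided by its mean, gives the average effect in a group such as the units that strive for treatment or those that avoid it.
- **Moving the cutoff.** Suppose that the $m_d$ do not depend on $x$, and that at time $0$ the cutoff and the reward schedule are shifted by $c$. Units reoptimize and follow $b(s,x-c)$, so the probability of treatment is a known function $e_c(R)$. The change in the mean outcome is $\tau^w$ with $w=e_c-e_0$.

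### 2.3 Nonparametric Identification

A parameter is identified in a class of populations if any two members with the same law of $(Y,Z,S)$ give it the same value.

**Theorem 1 (Nonparametric Identification).** *Consider populations that satisfy Assumptions 1 and 2.*

*(a) The law of $(R,X,Y)$ on the event that the type is curved is identified, including the probability of this event. So is $\tau^w$ for every $w$ that vanishes on affine types.*

*(b) Let $\Theta$ be any set of types satisfying Assumption 1. Then $\tau$ is identified among populations with types in $\Theta$ if and only if the affine members of $\Theta$, if any, all have the same effort rule. In that case every $\tau^w$ is identified.*

For instance, $\tau$ is identified in any mixture of curved types and units that exert no effort. This covers Example 3.

The proof rests on the *effort trend*
$$F=\partial_sb+b\,\partial_xb+\tfrac12\partial_x^2b,\tag{4}$$
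which by Itô's formula is the drift of $a_s=b(s,S_s)$. The first step does not use optimality.

**Proposition 1.** *Suppose that, given $U$, the path $S$ is a continuous solution of $dS_s=b(s,S_s)ds+dB_s$ on $[0,1]$. Let each unit's rule $b$ be smooth on $[0,1)\times\mathbb R$ and bounded on $[0,s]\times\mathbb R$ for every $s<1$. Let $F$ be bounded on compact subsets of $[0,1)\times\mathbb R$, uniformly across units. Under Assumption 2, the joint law of $(F,Z,S_0,X,Y)$ is identified.*

For an optimizing unit, substituting (3) into (4) gives
$$F=\tfrac12A''(p)\,(\partial_xp)^2.\tag{5}$$
The marginal cost of effort is a martingale. If effort is a nonlinear function of it, effort acquires a trend, much as consumption does under precautionary saving. The second step shows that this trend reveals the unit's behavior.

**Proposition 2.** *Under Assumption 1, $F\equiv0$ if and only if the type is affine. Two curved types with the same $F$ have the same effort rule and the same $G$. If $G$ has a jump, they also have the same $A$.*

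Thus, among curved types with a prize at the cutoff, the distribution of preferences $(A,G)$ is identified as well.

*Proof of Theorem 1.* By Lemma 1 and Lemma 2 in the appendix, Proposition 1 applies. Two observationally equivalent populations can therefore be coupled so that their vectors $(F,Z,S_0,X,Y)$ coincide almost surely. By Proposition 2, the type is curved in each of them exactly when $F\not\equiv0$, and on that event the two effort rules coincide. Under the condition in (b), the rules also coincide off that event. This identifies the law of $(R,X,Y)$ as claimed.

The law of $X$ given $U$ depends only on $R$ and has full support. By Assumption 2 and bounded convergence,
$$\mathbb E[\Delta(U)\mid R]=\lim_{h\downarrow0}\big\{\mathbb E[Y\mid R,\,0\le X<h]-\mathbb E[Y\mid R,\,-h<X<0]\big\}.\tag{6}$$
This proves (a) and the sufficiency in (b).

For necessity, let $A(q)=\mu+\lambda q$, and put
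$$g(x)=e^{\mu x+\lambda G(x)},\qquad \bar g(t,x)=\mathbb E\,g(x+B_t).$$
We use the classical Hopf–Cole transformation. With $W$ as in Appendix A.1, equation (A.2) shows that $\exp(\mu x+\mu^2t/2+\lambda W)$ solves the heat equation with initial value $g$, so it equals $\bar g$. Hence $b=\partial_x\log\bar g$, and the path has density $g(X)/\bar g(1,S_0)$ relative to Brownian motion. Given its endpoints, it is a Brownian bridge. From $S_0=z$, the density of $X$ is
$$f(x)=\phi(x-z)\,g(x)/\bar g(1,z),$$
where $\phi$ is the standard normal density.

Take two affine types with different rules. If $f_1(0)=f_2(0)$ for every $z$, then $\bar g_1(1,\cdot)$ and $\bar g_2(1,\cdot)$ are proportional. Injectivity of Gaussian convolution makes $g_1$ and $g_2$ proportional, so the rules agree, a contradiction. Choose $z$ with $f_1(0)\ne f_2(0)$.

Mix the two types equally, start both at $z$, and let the outcomes take values $\pm1$. Set $m_0=0$. Set $m_1=f_2/(f_1+f_2)$ for the first type and $m_1=-f_1/(f_1+f_2)$ for the second. The posterior odds of the two types given $S$ are $f_1(X):f_2(X)$, so $\mathbb E[Y\mid S]=0$. The data thus have the same law as when $m_0=m_1=0$. Yet
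$$\tau=\frac{f_2(0)-f_1(0)}{2\{f_1(0)+f_2(0)\}}\ne0.\qquad\square$$

The counterexample shows that exogeneity of the noise is not by itself the source of identification.

## 3 Nonparametric Estimation

Formula (6) cannot be applied unit by unit, because $b$ is latent. We instead look for one function of the observed scores that acts as an inverse probability weight for all types at once. Eckles et al. (2020) use weights in this way to balance a latent score.

Suppose that $n$ units are observed on a finite set of times $D_n\supset\{0,1\}$. The sets $D_n$ increase and their union is dense in $[0,1]$.

**Assumption 3.** The set $\Theta$ is known, and is compact under locally uniform convergence of $A$ on $[0,\infty)$ and weak convergence of $G$. The initial score lies in a known compact set $\mathcal S$. The outcomes lie in $[-1,1]$, and each $m_d(u,\cdot)$ is $L$-Lipschitz for a known $L\ge0$.

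No smoothness of the outcomes in the type is required. Let $\mathcal G$ be the compact set of all $\gamma=(\theta,S_0,m_0,m_1)$ allowed by Assumption 3, with locally uniform convergence for the $m_d$. Write $\mathbb E_\gamma$ for expectation for such a unit, and $\Delta(\gamma)=m_1(0)-m_0(0)$.

For a bounded continuous function $\psi$ of $(S_s)_{s\in D_n}$, define
$$\rho_n(\psi)=\sup_{\gamma\in\mathcal G}\max\Big\{\big|\mathbb E_\gamma[\psi Y]-\Delta(\gamma)\big|,\ \big(\mathbb E_\gamma[\psi^2]/n\big)^{1/2}\Big\},\qquad \rho_n=\inf_\psi\rho_n(\psi).$$
This is a convex problem that does not involve the data. Taking $\Delta(\gamma)=2$ and applying the Cauchy–Schwarz inequality gives $\rho_n\ge2/(1+\sqrt n)\ge n^{-1/2}$. Choose $\psi_n$ with $\rho_n(\psi_n)\le2\rho_n$, and set
$$\hat\tau=\frac1n\sum_{i=1}^n\psi_n(S_i)\,Y_i,\tag{7}$$
where $S_i$ denotes the path of unit $i$.

## 4 Theoretical Results

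Let $\mathcal P$ be the class of all populations that satisfy Assumptions 1–3.

**Theorem 2.** *(a) For every $n$,*
$$\frac{\rho_n^2}{12}\le\inf_{\tilde\tau}\sup_{\mathcal P}\mathbb E(\tilde\tau-\tau)^2\le\sup_{\mathcal P}\mathbb E(\hat\tau-\tau)^2\le8\rho_n^2,$$
*where the infimum is over all estimators based on the sampled data. The interval $\hat\tau\pm2\rho_n(1+\alpha^{-1/2})$ covers $\tau$ with probability at least $1-\alpha$ throughout $\mathcal P$.*

*(b) If the affine members of $\Theta$ all have the same effort rule, then $\rho_n\to0$.*

Part (a) is an instance of the duality between linear estimators and two-point bounds (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). Part (b) is where identification enters. It gives confidence intervals that shrink to a point and are valid under every dependence between preferences and outcomes. The grid may be refined at any speed.

**Corollary 1.** *In the setting of Theorem 2(b), suppose that $\Theta$ and $\mathcal S$ are finite and $L=0$. Then some weight depending on finitely many scores is exactly unbiased for $\mathbb E[Y(1)-Y(0)]$ throughout $\mathcal P$, and $\rho_n\asymp n^{-1/2}$.*

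## 5 Extension to Contested Elections

Theorem 1 leaves out heterogeneous quadratic costs. In an election the score is pushed by two parties, and this restores identification.

Let the margin follow $dS_s=(\alpha_1-\alpha_2)ds+dB_s$, where $\alpha_j$ is the effort of candidate $j$. The payoffs are
$$\lambda_1T-\tfrac12\int_0^1\alpha_1^2\,ds\qquad\text{and}\qquad\lambda_2(1-T)-\tfrac12\int_0^1\alpha_2^2\,ds.$$
The ratios of stake to cost, $\lambda_1,\lambda_2>0$, are part of $U$. They are known to the candidates but not to the researcher.

Put $\kappa_1=1-e^{-\lambda_1}$ and $\kappa_2=e^{\lambda_2}-1$. Define $\xi:[0,1]\to[0,1]$ and the constant $K$ by
$$\xi'=K(1-\kappa_1\xi)^2(1+\kappa_2\xi)^2,\qquad\xi(0)=0,\quad\xi(1)=1.$$
Let $\varphi_1=-\log(1-\kappa_1\xi)$ and $\varphi_2=\log(1+\kappa_2\xi)$. Finally, let $M(s,x)=\Phi(x/\sqrt{1-s})$, where $\Phi$ is the standard normal distribution function.

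**Theorem 3 (Identification in Contests).** *The strategies $\alpha_j=\partial_x[\varphi_j(M)]$ form a Markov equilibrium. The net rule $b=\alpha_1-\alpha_2$ has trend $F=\partial_x(\alpha_1\alpha_2)$, and*
$$b(s,x)=-\frac13\left\{\frac{F(s,x)}{\int_{-\infty}^xF(s,y)\,dy}+\frac{2x}{1-s}\right\}.\tag{8}$$
*Suppose that some or all units are contests playing this equilibrium, with $\lambda_1$ and $\lambda_2$ bounded across units. Then Theorem 1(a) and the sufficiency in Theorem 1(b) continue to hold, with contests counted as curved.*

In the variable $M$, the game is an undiscounted tug-of-war of the kind studied by Harris and Vickers (1987) and Moscarini and Smith (2007). What matters here is the inversion formula (8).

## 6 Discussion

Score histories can replace the covariates that existing corrections for self-selection require. They identify effects for the whole population, and not only for units near the cutoff. Proposition 1 does not need $Y$ to be scalar, so in a fuzzy design the same argument identifies the reduced form and the first stage, provided take-up also satisfies Assumption 2.

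The results rely on Brownian noise, on preferences that are stable over the observation period, and on the exclusion in Assumption 2. We have not determined the order of $\rho_n$ for infinite classes of types. The proof inverts a Laplace transform, so we expect slow rates for rich classes and weak identification near affine types. We have also not studied the numerical computation of the weights.

## Appendix A: Proofs

We use standard interior estimates, the Harnack inequality and the maximum principle for parabolic equations with bounded drift (Lieberman, 1996). We also use the following theorem.

**Unique continuation** (Alessandrini and Vessella, 2004). *Let $u$ solve $\partial_tu=\frac12\partial_x^2u+c_1\partial_xu+c_0u$ near $(t_0,x_0)$, with bounded coefficients. If $u(t_0,\cdot)$ vanishes to infinite order at $x_0$, it vanishes near $x_0$.*

Suppose that $u$ and the coefficients are smooth in a strip around $t=t_0$. By connectedness, either $u(t_0,\cdot)\equiv0$ or all its zeros have finite order.

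### A.1 Proof of Lemma 1

*Step 1: bounds on the value.* Normalize $\min C=0$, and let $H(y)=\sup_a\{ay-C(a)\}$. Then $H(vq)=v\int_0^qA$. Let $V(t,x)$ be the value of the control problem from score $x$ with time $t$ left, and put $W=V/v$. If $v=0$, the constant effort $A(0)$ is optimal. In that case we put $W=\mathbb E\,G(x+tA(0)+B_t)$, which has all the properties of $W$ derived below.

The function $W$ takes values in $[0,1]$ and is nondecreasing in $x$. Consider two starting points at distance $\ell$. Use the same effort for both, and drive them by mirror-image Brownian motions until they meet. They fail to meet by time $t$ with probability at most $\ell/\sqrt{2\pi t}$. Hence $W(t,\cdot)$ is Lipschitz with constant $(2\pi t)^{-1/2}$.

Let $\bar A(q)=\sup_\Theta\sup_{[0,q]}|A|$. For every $\delta>0$,
$$\mathbb E\,G(x-\delta+B_t)-\frac{t\bar A(1/\delta)}\delta\le W(t,x)\le\mathbb E\,G(x+\delta+B_t)+\frac{t\bar A(1/\delta)}\delta.\tag{A.1}$$
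For $v>0$, the upper bound follows from
$$G\Big(x+\int_0^ta+B_t\Big)\le G(x+\delta+B_t)+\frac1\delta\int_0^ta^+,\qquad \frac{va^+}\delta-C(a)\le H(v/\delta)^+.$$
The lower bound is obtained from the costless effort $A(0)$. The case $v<0$ is symmetric.

By (A.1), $W(t,x')\to G(x)$ as $(t,x')\to(0,x)$ at continuity points of $G$. By (A.1) and tightness, $W$ tends to $0$ as $x\to-\infty$ and to $1$ as $x\to\infty$, uniformly over $\Theta$ and bounded $t$.

*Step 2: the equation.* Mollify $G$ to obtain $G_k$ with $G(x-1/k)\le G_k(x)\le G(x+1/k)$. For this smooth reward, the normalized value $W_k$ is a classical solution, with bounded gradient, of the Bellman equation
$$\partial_tW=\tfrac12\partial_x^2W+\int_0^{\partial_xW}A(q)\,dq\tag{A.2}$$
(Fleming and Soner, 2006, Chapter IV). The Lipschitz bound applies to $W$ and to every $W_k$, so $W_k\to W$ uniformly on $t\ge t_0$ for each $t_0>0$. By interior estimates, $W$ solves (A.2) for $t>0$.

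Thus $p=\partial_xW$ is a strong solution of (3), with $0\le p\le(2\pi t)^{-1/2}$ and $\int p\,dx=1$. Read (3) as a linear equation whose drift is bounded for $t\ge t_0$. Interior estimates bound $\partial_xp$ for $t\ge2t_0$, uniformly in $x$ and over $\Theta$. With the limits of $W$, this gives $p\to0$ as $|x|\to\infty$, locally uniformly in $t$.

For some $N$, we have $W(t,N)-W(t,-N)\ge1/2$ for all $t\le1$ and all types. By the Harnack inequality, $p$ is therefore bounded away from zero on compact sets, uniformly over $\Theta$. Since $A$ is smooth on $(0,\infty)$, repeated interior estimates show that $p$ is smooth.

*Step 3: optimality.* The rule $b$ defines a unique process on $[0,1)$. By (3), $p(1-s,S_s)$ is a positive local martingale. Starting from $x$ with time $t$ left, it follows that
$$\mathbb P(p\text{ ever reaches }q)\le p(t,x)/q.\tag{A.3}$$
Off this event, $S$ coincides with the process that has the bounded drift $A(p\wedge q)$. Let $q\to\infty$. Then $S$ extends continuously to $s=1$, and by Girsanov's theorem its law is absolutely continuous with respect to that of Brownian motion. In particular $X$ has a density, and $W(1-s,S_s)\to G(X)$ almost surely.

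For any policy with finite expected cost, Itô's formula gives
$$\mathbb E\Big[V(1-s,S_s)-\int_0^sC(a_r)dr\Big]=V(1,S_0)-\mathbb E\int_0^s\big\{H(vp)-vp\,a_r+C(a_r)\big\}dr.$$
By dynamic programming, the left side is at least the payoff of the policy. The last integrand is nonnegative and vanishes only at $a_r=A(p)$. So no policy other than $b$ is optimal. For $b$, letting $s\uparrow1$ shows that the payoff is $V(1,S_0)$.

*Step 4: support.* Fix $z$ and $r>0$. Since $\int p\,dx=1$, the open set $\{x:|x-z|<r,\ p(t,x)<1/r\}$ is nonempty. By Girsanov's theorem, $S_{1-t}$ lies in it with positive probability. From there, (A.3) shows that effort stays bounded by $\bar A(2/r)$ with probability at least $1/2$. For small $t$, it follows that $|X-z|<2r$ with conditional probability at least $1/4$. $\square$

**Lemma 2.** *Under Assumption 1, $F$ is bounded on compact subsets of $[0,1)\times\mathbb R$, uniformly over $\Theta$. In the topology of Assumption 3, $p$ depends continuously on $\theta$, locally uniformly. The law of $S-S_0$ depends continuously on $(\theta,S_0)$ in total variation.*

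*Proof.* The first claim follows from (5) and the uniform bounds on $p$, $1/p$ and $\partial_xp$ in Step 2.

Let $\theta_k\to\theta$. Fix $\delta>0$ and take any $t_0$ with $t_0\bar A(1/\delta)\le\delta^2$. For large $k$ we have $G_k(x)\le G(x+\delta)+\delta$ for all $x$, so (A.1) gives
$$W_k(t_0,x)\le W(t_0,x+3\delta)+3\delta.$$
On $[t_0,1]$ the gradients are bounded and the nonlinearities in (A.2) converge uniformly. By the maximum principle, the inequality persists there up to $o(1)$. The reverse inequality is symmetric. Hence $W_k\to W$ locally uniformly, and the bound on $\partial_xp_k$ gives $p_k\to p$ locally uniformly.

Now let the initial scores converge as well. By (A.3), replacing each drift by $A_k(p_k\wedge q)$ changes the path law by at most $1/q$ in total variation. The truncated drifts are uniformly bounded and converge pointwise. Girsanov's formula and Pinsker's inequality show that the corresponding laws of $S-S_0$ converge. Let $q\to\infty$. $\square$

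In particular, $b$ and $F$ are measurable functions of the type.

### A.2 Proof for Example 3

Take $v=1$ and write $V(0,\cdot)=G$. A unit that starts at $\ell$ with horizon $1+\eta$ can copy the optimal effort for one unit of time and then continue optimally. Hence
$$\mathbb E[V(\eta,X+\ell)-G(X)]\le V(1+\eta,\ell)-V(1,0).$$
With $\eta=0$ and $\ell=-h$, this gives $\mathbb P(0\le X<h)\ge p(1,0)h+o(h)$.

Next take $\eta=h^{5/2}$ and $\ell=h^{9/8}$, so that the right side is $o(h)$. The constant effort $2h/\eta$ costs $O(h^{1/4})$ over time $\eta$, so $V(\eta,x)\to1$ uniformly for $x\ge-h$. Zero effort gives $V(\eta,x)\ge1-o(h)$ for $x\ge\ell$, and $V\ge0$ everywhere. The left side is thus at least $(1-o(1))\mathbb P(-h\le X<0)-o(h)$, which proves the other estimate.

The same argument applies from any time $s<1$ and any score. Both types have positive probability given the history up to $s$, because their laws on $[0,s]$ are equivalent. $\square$

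### A.3 Proof of Proposition 1

Fix $s\in(0,1)$ and endpoints $x,y$. Let $Q$ be the law of the Brownian bridge from $x$ to $y$ on $[0,s]$. For a continuous function $F$ on $[0,s]\times\mathbb R$, define
$$k_F(r,z)=\int_0^zF(r,z')\,dz',\qquad J_F(\omega)=\int_0^sk_F(r,\omega_r)\,dr,\qquad N_F=\int e^{-J_F}dQ.$$
When $N_F<\infty$, let $Q_F=N_F^{-1}e^{-J_F}Q$.

**Lemma 3.** *Let $\Pi$ and $\Pi'$ be probability laws on a family of continuous functions $F$ that are uniformly bounded on compact sets and have $N_F<\infty$. If $\int Q_F\,d\Pi=\int Q_F\,d\Pi'$, then $\Pi=\Pi'$.*

*Proof.* Put $\nu=N_F^{-1}\Pi$ and $\Lambda(\omega)=\int e^{-J_F(\omega)}\nu(dF)$. Define $\nu'$ and $\Lambda'$ likewise. The function $\Lambda$ is the $Q$-density of the mixture, so it is finite at some path. On that path $J_F$ is bounded uniformly in $F$. Hence $\nu$ is a finite measure, and so is $\nu'$.

It follows that $\Lambda$ and $\Lambda'$ are finite on all bounded measurable paths. By dominated convergence, they are continuous under bounded almost everywhere convergence of paths. They agree $Q$-almost everywhere. Since $Q$ has full support, they agree on all continuous paths from $x$ to $y$, and therefore on all step functions.

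A path visits only one score at each time. To probe several scores at once we use rapidly oscillating paths, the chattering device of Young (1969). Take points $z_1,\dots,z_l$, intervals $I_1,\dots,I_l\subset[0,s]$, and $u\in[0,1/l]^l$. Define $\omega^N_r=z_j$ if $r\in I_j$ and the fractional part of $Nr$ lies in $[\frac{j-1}l,\frac{j-1}l+u_j)$. If this holds for no $j$, set $\omega^N_r=0$. Since $k_F(r,0)=0$, as $N\to\infty$,
$$J_F(\omega^N)\to\sum_{j=1}^lu_j\zeta_j(F),\qquad\zeta_j(F)=\int_{I_j}k_F(r,z_j)\,dr.$$
Dominated convergence gives
$$\int e^{-u\cdot\zeta}\,d\nu=\int e^{-u\cdot\zeta}\,d\nu'\qquad\text{for all }u\in[0,1/l]^l.$$

The vector $\zeta$ is bounded, so both sides are entire in $u$. Hence $\zeta$ has the same law under $\nu$ and $\nu'$. The functionals $\zeta_j$ with rational points and endpoints are continuous and separate the elements of the Polish space $C([0,s]\times\mathbb R)$. They therefore generate its Borel $\sigma$-field. Thus $\nu=\nu'$, and multiplying by $N_F$ gives $\Pi=\Pi'$. $\square$

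To prove the proposition, let $\Psi(r,z)=\int_0^zb(r,z')dz'$. By the formulas of Girsanov and Itô, the log density of the path on $[0,s]$ given $U$, relative to Brownian motion, is
$$\Psi(s,S_s)-\Psi(0,S_0)-\int_0^s\Big(\partial_r\Psi+\tfrac12\partial_xb+\tfrac12b^2\Big)(r,S_r)\,dr.\tag{A.4}$$
The spatial derivative of the integrand is $F$, so the integrand differs from $k_F$ by a function of time alone. Given $(U,S_s)$, the path on $[0,s]$ therefore has law $Q_F$ with endpoints $(S_0,S_s)$. In particular, $N_F<\infty$ almost surely.

By the Markov property and Assumption 2, further conditioning on $(X,Y)$ does not change this law. Let $O=(Z,S_0,S_s,X,Y)$. The law of the path on $[0,s]$ given $O$ is then
$$\int Q_F\,\Pi(dF\mid O),$$
where $\Pi(\cdot\mid O)$ is the conditional law of $F$ restricted to $[0,s]\times\mathbb R$.

For two observationally equivalent populations, these mixtures agree for almost every $O$. Apply Lemma 3, using the larger of the two populations' bounds on $F$. It shows that the restriction of $F$ and $O$ have the same joint law in both. Dropping $S_s$ and letting $s\uparrow1$ completes the proof. $\square$

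### A.4 Proof of Proposition 2

We write all functions in the variables $(t,x)$. Differentiating (3) shows that $\partial_xp$ solves a linear parabolic equation with smooth coefficients. It is not identically zero at any time, because $p(t,\cdot)$ is a probability density. By unique continuation, its zeros in $x$ have finite order and are isolated.

For an affine type, (5) gives $F\equiv0$. For a curved type, $A''(p)\ne0$ for large $|x|$, so $F\not\equiv0$.

Now let two curved types have the same $F$. Choose one $q_0$ that works for both, and put
$$\Gamma_j(q)=\int_0^q|A_j''|^{1/2},\qquad0<q<q_0.$$
Each $\Gamma_j$ is smooth, with positive derivative and $\Gamma_j(0+)=0$. Fix $t_0\in(0,1)$. Choose $N$ such that $p_1,p_2<q_0$ whenever $|x|>N$ and $t$ is near $t_0$.

*Step 1: in the tails, $p_2$ is a function of $p_1$.* On this region $u_j=\partial_x\Gamma_j(p_j)$ is smooth, and (5) gives
$$u_1^2=u_2^2=2|F|.$$
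Fix $t$. The functions $u_1$ and $u_2$ have the same zeros, with the same finite orders. So $u_1/u_2$ extends continuously across the zeros. It takes only the values $\pm1$, and is therefore constant on each of the two tails.

Integrating from infinity gives $\Gamma_1(p_1)=\pm\Gamma_2(p_2)$ on each tail, and positivity forces the plus sign. Hence
$$p_2=\chi(p_1),\qquad\chi=\Gamma_2^{-1}\circ\Gamma_1.$$
The same function $\chi$ serves for both tails and for all $t$ near $t_0$. It is smooth, with $\chi'>0$ and $\chi(0+)=0$.

*Step 2: comparing the two tails.* Substitute $p_2=\chi(p_1)$ into (3) for the second type, and use (3) for the first. Wherever $\partial_xp_1\ne0$ in the tails, this gives
$$A_1(p_1)-A_2(\chi(p_1))=\frac{\chi''(p_1)}{2\chi'(p_1)}\,\partial_xp_1.\tag{A.5}$$

At time $t_0$, every sufficiently small level $q>0$ is attained by $p_1$ in both tails. The critical values of $p_1(t_0,\cdot)$ are countable. For any other small $q$, the slope is positive at the leftmost crossing and negative at the rightmost. The left side of (A.5) and the coefficient on the right depend only on $q$, so both must vanish. By continuity, there is $c>0$ such that
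$$A_1(q)=A_2(\chi(q))\quad\text{and}\quad\chi(q)=cq\qquad\text{for all small }q.$$

*Step 3: from the tails to the line.* By Step 2, the difference $u=b_1-b_2$ vanishes at time $t_0$ for all large $|x|$. Subtracting the two versions of (4) gives
$$\partial_tu=\tfrac12\partial_x^2u+b_1\partial_xu+(\partial_xb_2)\,u.$$
Unique continuation yields $u(t_0,\cdot)\equiv0$. As $t_0$ was arbitrary, $b_1=b_2$.

Consequently $p_2-cp_1$ solves the linear equation (3) with the common drift. It vanishes in the far tails, and hence everywhere. Both $p_j$ integrate to one, so $c=1$ and $W_1=W_2$. Letting $t\downarrow0$ gives $G_1=G_2$.

Finally, $A_1=A_2$ on the range of $p$ over $0<t\le1$. If $G$ has a jump, $p$ is unbounded as $t\downarrow0$, and this range is $(0,\infty)$. $\square$

### A.5 Proofs of Theorem 2 and Corollary 1

By Lemma 2 and the absence of an atom at the cutoff, $\mathbb E_\gamma[\psi Y]$ and $\mathbb E_\gamma[\psi^2]$ are continuous on $\mathcal G$. Each probability law $\Pi$ on $\mathcal G$ defines a population in $\mathcal P$ with outcomes $\pm1$ and constant $Z$. Its *null version* has the same types and initial scores, but $m_0=m_1=0$. The reflection $(m_0,m_1)\mapsto(-m_0,-m_1)$ preserves $\mathcal G$ and changes the signs of $\Delta(\gamma)$ and $\mathbb E_\gamma[\psi Y]$.

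*Part (a).* Averaging over $U$ shows that $\hat\tau$ has absolute bias at most $2\rho_n$ and variance at most $4\rho_n^2$. This gives the upper bound, and Chebyshev's inequality gives the coverage.

For the lower bound, let $0<r<\rho_n$. By the definition of $\rho_n$ and reflection, every $\psi$ satisfies
$$\sup_\gamma\Big\{\Delta(\gamma)-\mathbb E_\gamma[\psi Y]+\frac{\mathbb E_\gamma[\psi^2]}{nr}\Big\}\ge r.$$
The expression in braces is convex in $\psi$ and continuous on the compact set $\mathcal G$. By the minimax theorem (Sion, 1958), there is one $\Pi$ under which its mean is at least $r$ for all $\psi$.

Let $\varepsilon$ be the $L^2$ norm of $\mathbb E_\Pi[Y\mid(S_s)_{s\in D_n}]$. Bounded continuous functions are dense in $L^2$, so minimizing over $\psi$ gives
$$\tau(\Pi)\ge r\,(1+n\varepsilon^2/4)\ge r\max(1,\sqrt n\,\varepsilon).$$

Divide the outcome means by $\max(1,\sqrt n\,\varepsilon)$. The resulting population has $\tau\ge r$, and its $\chi^2$ divergence from its null version is at most $1/n$ per observation. The total variation distance between the two samples is therefore at most $\frac12\sqrt{e-1}<\frac23$. Le Cam's two-point bound gives a risk of at least $\frac{r^2}4(1-\frac23)$. Let $r\uparrow\rho_n$.

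*Part (b).* Consider the linear space of functions $\gamma\mapsto\mathbb E_\gamma[\psi Y]$, where $\psi$ ranges over the weights for all the grids. We claim that $\Delta$ lies in its uniform closure.

If not, the Hahn–Banach and Riesz theorems give a signed measure on $\mathcal G$ that annihilates this space but not $\Delta$. Add the reflection of its negative part to its positive part, and normalize. The result is a probability law $\Pi$ with $\tau(\Pi)\ne0$ and $\mathbb E_\Pi[\psi Y]=0$ for every $\psi$.

Since the grids are dense, $\mathbb E_\Pi[Y\mid S]=0$. The outcomes are $\pm1$, so $\Pi$ is observationally equivalent to its null version. This contradicts Theorem 1(b).

Hence, for each $\delta>0$, some fixed bounded $\psi$ has bias at most $\delta$ on all of $\mathcal G$. For large $n$, $\rho_n\le\max(\delta,\|\psi\|_\infty/\sqrt n)$. $\square$

*Corollary 1.* Under its conditions, each function $\mathbb E_\gamma[\psi Y]$ is determined by the finitely many numbers $\mathbb E_\gamma[\psi T]$ and $\mathbb E_\gamma[\psi(1-T)]$. The space in part (b) is thus finite dimensional and closed, so it contains $\Delta$. The corresponding $\psi$ is unbiased and gives $\rho_n=O(n^{-1/2})$. $\square$

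### A.6 Proof of Theorem 3

The definitions give $\varphi_j(0)=0$, $\varphi_j(1)=\lambda_j$, and
$$\varphi_1'=K\kappa_1e^{-\varphi_1+2\varphi_2},\qquad\varphi_2'=K\kappa_2e^{-2\varphi_1+\varphi_2}.\tag{A.6}$$
Differentiating, we obtain
$$\varphi''+(\varphi')^2=2\varphi_1'\varphi_2'\qquad\text{for each }\varphi\in\{\varphi_1,\,-\varphi_2,\,\varphi_1-\varphi_2\}.\tag{A.7}$$
Since $\partial_sM+\frac12\partial_x^2M=0$, the first two cases are the Bellman equations of the two candidates. Their values are $\varphi_1(M)$ and $\lambda_2-\varphi_2(M)$, and the maximizing efforts are $\alpha_1$ and $\alpha_2$.

For each $\varphi$ in (A.7), apply (A.4) with the primitive $\Psi=\varphi(M)$. The drift $\partial_x[\varphi(M)]$ yields a path law on $[0,s]$ with density
$$\exp\Big\{\varphi(M(s,S_s))-\varphi(M(0,S_0))-\int_0^s\alpha_1\alpha_2\,dr\Big\}.$$
This is bounded uniformly in $s$, and has a positive limit along every path with $X\ne0$. All three laws are therefore equivalent to that of Brownian motion on $[0,1]$. In particular, $X$ has full support.

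A deviation with finite expected cost produces a law that is absolutely continuous with respect to the law under which the deviator exerts no effort. The latter is one of the three laws above. So ties have probability zero, and $M(s,S_s)\to T$. By Itô's formula, each candidate's value minus accumulated cost is a supermartingale under every such deviation and a martingale under $\alpha_j$. Letting $s\uparrow1$ proves that the strategies form an equilibrium.

The integrand in the density is $\alpha_1\alpha_2$, so $F=\partial_x(\alpha_1\alpha_2)$. By (A.6),
$$\alpha_1\alpha_2=K^2\kappa_1\kappa_2\,e^{-3(\varphi_1-\varphi_2)(M)}(\partial_xM)^2.$$
This product is positive and vanishes as $x\to-\infty$. Its logarithmic derivative in $x$ is $-3b-2x/(1-s)$, which gives (8). The same expression shows that $F$ is locally bounded, uniformly over bounded $\lambda_1,\lambda_2$.

By (8), two contests with the same $F$ have the same rule. Moreover, at a fixed time a contest has $F>0$ in the far left tail and $F<0$ in the far right tail. This is impossible for a single optimizing unit. Indeed, by (5) its trend has the sign of $A''(p)$ wherever it is nonzero, and all small values of $p$ occur in both tails.

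Thus $F$ determines $b$ among contests and curved types together. The proof of Theorem 1(a), and of sufficiency in Theorem 1(b), now applies unchanged. $\square$
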